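# Posterior Calibration of Semi-Supervised Regression on Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for Bayesian semi-supervised regression assume that the graph defining the prior suits the ground truth. We prove a guarantee that assumes nothing about either. Let the power α of the graph Laplacian be at most one, and fit the amplitude of the model to $J$ random labels. Then, with probability $1-\delta$, the fraction of unlabeled vertices whose label lies more than $t$ predictive standard deviations from the posterior mean is $O(t^{-2}+\log(J/\delta)/J)$, with an absolute constant. It is also at most $2t^{-2}+o(1)$ as $J\to\infty$. These bounds extend to learned hyperparameters, learned edge weights and hierarchical priors. The constant 2 is optimal, and for the normalized Laplacian the result fails for every $\alpha>1$. On weakly connected graphs, a data-driven length-scale gives both calibration and posterior contraction without knowledge of the cluster separation.

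## 1. Introduction

Semi-supervised regression (SSR) predicts the labels of all vertices of a similarity graph from those seen at a few. Its Bayesian version also returns variances, which are used to flag doubtful predictions. The prior, however, is built from unlabeled data, and nothing ensures that it suits the labels.

Bertozzi, Hosseini, Li, Miller and Stuart [1] proved that the posterior contracts around the truth when the graph is nearly a union of clusters and the truth is spanned by weighted cluster indicators. Their bound on the posterior covariance does not involve the truth. The same posterior therefore collapses just as quickly when the truth violates their hypothesis. They leave this case open, together with the problem of learning the hyperparameters. We show that, once the scale of the model is learned, the posterior is protected against such overconfidence on every graph, provided that $\alpha\le1$.

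### 1.1. Relevant Literature

Gaussian fields were introduced to semi-supervised learning in [2], and graph-based uncertainty quantification was developed in [3]. Consistency is known for clustered graphs [1, 4], under assumptions on eigenvalue growth [5], and for data on manifolds [6, 7, 8]. These results restrict both the graph and the truth, and they concern errors rather than coverage. Coverage on graphs is examined by simulation in [9].

Coverage at most design points goes back to Wahba and Nychka [10, 11]. Coverage theorems for adaptive credible sets typically exclude some truths, for example by a polished tail condition [12, 13]. For noiseless Gaussian process interpolation, Karvonen et al. [14] showed that a maximum likelihood amplitude limits overconfidence to a factor of about $\sqrt J$, under regularity assumptions on the truth. Finer results for Brownian motion are in [15].

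Conformal methods achieve distribution-free coverage by replacing the intervals of a model with recalibrated ones [16]. Without a held-out sample, their coverage need not hold conditionally on the training set [17], unless the algorithm is assumed stable [18]. Our theorem is training-conditional and concerns the posterior's own intervals. We know of no earlier result of this kind.

We borrow four ideas: Kron reduction of electrical networks [19], random thinning in the manner of Clarkson and Shor [20], online-to-batch conversion [21], and the change of measure used in information-theoretic generalization bounds [22].

### 1.2. Problem Setup

Let $Z=\{1,\dots,N\}$ be the vertices of a weighted graph. Let $Y\in\mathbb R^{M\times N}$ be an **arbitrary** matrix, whose column $y_j$ is the label that vertex $j$ would return if queried. For example, the columns may be one-hot vectors corrupted by noise. We observe the columns in a uniformly random set $Z'\subset Z$ of size $J$.

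At each $j\notin Z'$ the posterior gives a prediction $m_j$ and a total predictive variance $v_j$, defined in Section 2. We measure overconfidence by the uncovered fraction

$$
F_t:=\frac{1}{N-J}\,\#\{j\notin Z' : |y_j-m_j|^2>t^2v_j\}.
$$

**Problem 1.1 (Posterior calibration).** Under what conditions on the graph, the labels and the hyperparameters is $F_t$ small, with high probability, when $t$ and $J$ are large?

### 1.3. Main Contributions

Unless stated otherwise, $\Xi$ denotes an absolute constant that may change from line to line. The following statement summarizes Theorems 3.6 and 4.1.

**Main Theorem.** *Let $5\le J\le N/2$. Consider any family of SSR models with $\alpha\le1$ and covering number $\mathcal N$, and put $\ell=\log(J\mathcal N/\delta)$. For every $Y$, with probability at least $1-\delta$, every model in the family satisfies*

$$
F_t\le\min\Big\{\Xi\Big(\frac1{t^2}+\frac\ell J\Big),\ \frac2{t^2}+\Xi\Big(\frac\ell J\Big)^{1/5}\Big\}\qquad\text{for all }t>0.
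$$

*For the normalized Laplacian and any $\alpha>1$, $t$ and $J$, there is a single model and a labeling with $\mathbb EF_t\ge1-2^{1-J}$.*

The bound involves no spectral gap, cluster structure, dimension or smoothness. It has three consequences.

- The length-scale, exponent, noise level and edge weights may be fitted to the same labels by any method. Each parameter adds only a logarithmic term to $\ell$ (Example 3.7).
- If the posterior contracts and $\ell=o(J)$, then it contracts around the truth at all but a vanishing fraction of vertices (Corollary 3.8). Consistency can thus be checked from the output.
- At $\alpha=1$, calibration is compatible with the best rate obtained in [1], and that rate is attained without knowing the cluster separation (Theorem 3.9).

Section 2 sets out the model, Section 3 proves the positive results, and Section 4 treats their sharpness. The lemmata are proved in Appendix A.

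## 2. Bayesian Formulation Of SSR

We use the model of [1] with an additional amplitude $\nu>0$. It serves only to compute a posterior, and need not have generated $Y$.

### 2.1. The Likelihood

Let $H\in\mathbb R^{J\times N}$ restrict vectors to $Z'$. The observed labels are modeled as $UH^T+\sqrt\nu\,\gamma\eta$. Here $U\in\mathbb R^{M\times N}$ is latent, $\gamma\ge0$, and $\eta$ has independent standard Gaussian entries.

### 2.2. The Prior

For a symmetric nonnegative weight matrix $W=(w_{ij})$ with degree matrix $D$, set

$$
L=D^{-p}(D-W)D^{-p},\qquad C_\tau=(I+L/\tau^2)^{-\alpha},\qquad \tau,\alpha>0.
$$

The degrees are assumed positive if $p\neq0$. The unnormalized Laplacian has $p=0$, and the normalized one has $p=1/2$. The rows of $U$ are independent $N(0,\nu C_\tau)$ vectors. Each row of labels is therefore modeled with covariance $\nu\Sigma$, where $\Sigma=C_\tau+\gamma^2I$.

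**Definition 2.1.** A positive definite matrix is *attractive* if its inverse has nonpositive off-diagonal entries.

**Lemma 2.2.** *Attractive matrices have nonnegative entries. If $\alpha\le1$, then $cC_\tau+\gamma^2I$ is attractive for all $W,p,\tau,\gamma$ and $c>0$.*

### 2.3. The Posterior

For $S\subset Z$ and $j\notin S$, write $S+j=S\cup\{j\}$ and define

$$
m_j(S)=Y_S\Sigma_{SS}^{-1}\Sigma_{Sj},\qquad
\sigma_j^2(S)=\Sigma_{jj}-\Sigma_{jS}\Sigma_{SS}^{-1}\Sigma_{Sj},\qquad
Q(S)=\operatorname{Tr}(Y_S\Sigma_{SS}^{-1}Y_S^T).
$$

Given the labels on $S$, the predictive law of $y_j$ is $N(m_j,\nu\sigma_j^2I_M)$. The vector $m_j$ is column $j$ of the posterior mean $U^*$. Also $\sigma_j^2=C^*_{jj}+\gamma^2$, where $C^*$ is the posterior covariance of a row of $U$ at $\nu=1$.

For $|S|=J$, the marginal likelihood is maximized at $\hat\nu=Q(S)/(MJ)$. We set

$$
v_j=M\hat\nu\sigma_j^2=\sigma_j^2Q(S)/J.
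$$

Block inversion gives

$$
g_j(S):=\frac{|y_j-m_j(S)|^2}{\sigma_j^2(S)}=Q(S+j)-Q(S).\tag{2.1}
$$

Thus $Q$ is nondecreasing in $S$, and $j$ is uncovered exactly when

$$
Q(S+j)>(1+t^2/J)\,Q(S).\tag{2.2}
$$

## 3. Calibration Of Bayesian SSR

We first fix $\Sigma$ but allow the labeled set to have any distribution. Conditioning on bad events will then give the Main Theorem.

### 3.1. Fixed Hyperparameters

We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

**Theorem 3.1.** *Fix an attractive $\Sigma$, a matrix $Y$, and $5\le J\le N/2$. Let $S$ be a random $J$-subset of $Z$ whose law has Kullback–Leibler divergence at most $\ell$ from the uniform law. Given $S$, let $j$ be uniform on $Z\setminus S$. Then, for every $t>0$,*

$$
\mathbb E\min\Big\{1,\frac{|y_j-m_j|^2}{t^2v_j}\Big\}
\le\min\Big\{304\Big(\frac1{t^2}+\frac{1+\ell}J\Big),\ \frac2{t^2}+\Xi\Big(\frac{1+\ell}J\Big)^{1/5}\Big\}.\tag{3.1}
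$$

The idea is to reveal $S$ in random order. If many vertices were uncovered throughout the second half of this process, many of the arriving labels would increase $Q$ substantially. A leave-one-out inequality rules this out.

The difficulty is that a vertex uncovered at the end need not be uncovered earlier, because its residual is a sum with cancellations. We therefore add to $g_j$ the energy carried by paths through $j$. The resulting sum has no cancellations and survives thinning. The added term is controlled by a separate telescoping argument.

**Remark 3.2.** If $J-J_0$ labels are uniform and the remaining $J_0$ are chosen by any active rule, then the law of $S$ has density at most $\binom{N-J+J_0}{J_0}$ relative to the uniform law. The theorem applies with $\ell=J_0\log N$. ◇

#### 3.1.1. Proof of Theorem 3.1

By Lemma 2.2, $h=\Sigma\mathbf 1$ has positive entries. Replace $y_a$ by $y_a/h_a$ and $\Sigma_{ab}$ by $\Sigma_{ab}/(h_ah_b)$. This changes neither $Q$ nor $g_j$, and the new $\Sigma^{-1}$ has row sums $h_a>0$. Add a vertex $0$ with label $y_0=0$, and write $\bar S=S\cup\{0\}$.

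**Lemma 3.3.** *For every $S\subset Z$ there are numbers $c^S_{ab}=c^S_{ba}\ge0$, indexed by distinct $a,b\in\bar S$, with the following properties. For $j\notin S$, write $\pi_j^S(a)=c_{ja}^{S+j}$ and $\kappa_j^S=\sum_{a\in\bar S}\pi_j^S(a)$.*

1. *$Q(S)=\sum_{\{a,b\}\subset\bar S}c_{ab}^S|y_a-y_b|^2$.*
2. *$\kappa_j^S=\sigma_j^{-2}(S)$ and $m_j(S)=\sum_{a\in\bar S}\pi_j^S(a)y_a/\kappa_j^S$.*
3. *$c_{ab}^S-c_{ab}^{S+j}=\pi_j^S(a)\pi_j^S(b)/\kappa_j^S$.*
4. *For fixed $a,b,j$, both $c_{ab}^S$ and $c_{ab}^S-c_{ab}^{S+j}$ are nonincreasing in $S$.*

Define

$$
V_j(S)=\sum_{a\in\bar S}\pi_j^S(a)|y_j-y_a|^2,\qquad
E_j(S)=\sum_{a\in\bar S}\pi_j^S(a)|y_a-m_j(S)|^2.
$$

Parts 2 and 3 and the usual variance identities give

$$
V_j=g_j+E_j,\qquad
E_j(S)=\sum_{\{a,b\}\subset\bar S}(c_{ab}^S-c_{ab}^{S+j})|y_a-y_b|^2.\tag{3.2}
$$

Part 1 then gives the leave-one-out inequality

$$
\sum_{i\in T}g_i(T\setminus i)\le\sum_{i\in T}V_i(T\setminus i)\le2Q(T).\tag{3.3}
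$$

**Lemma 3.4.** *Let $R\subset S$ and $j\notin S$. If $\theta:=\sum_{a\in S\setminus R}\pi_j^S(a)/\kappa_j^S\le1/2$, then*

$$
\sqrt{g_j(S)}\le(1+\theta)\sqrt{g_j(R)}+2\sqrt\theta\,\Big(\sqrt{E_j(S)}+\sqrt{E_j(R)}\Big).
$$

Now let $(S,j)$ be as in the theorem. Given $(S,j)$, list $S$ in uniformly random order $x_1,\dots,x_J$, and put $S_k=\{x_1,\dots,x_k\}$.

**Lemma 3.5.** *For $n\le k<r\le J$, let $f_k:Z\setminus S_k\to[0,1]$ be determined by $x_1,\dots,x_k$. Then, for every $\beta>0$,*

$$
\sum_{k=n}^{r-1}\mathbb Ef_k(j)\le\Big(2-\frac nJ\Big)(1+\beta)\Big(\sum_{k=n}^{r-1}\mathbb Ef_k(x_{k+1})+\frac\ell\beta\Big).
$$

Set $s=t^2/J$ and $\phi_s(v,q)=\min\{1,v/(sq)\}$. The left side of (3.1) is $\mathbb E\phi_s(g_j(S),Q(S))$.

The function $\phi_s$ is nonincreasing in $q$, and nondecreasing and subadditive in $v$. It also satisfies $\phi_s(\lambda v,q)\ge\lambda\phi_s(v,q)$ for $\lambda\in[0,1]$. Hence, if $v'$ is a random subsum of a nonnegative sum $v$, and each term is kept with probability at least $\lambda$, then

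$$
\mathbb E\phi_s(v',q)\ge\lambda\phi_s(v,q).\tag{3.4}
$$

We also have $\phi_s(g,q)\le(1+1/s)\,g/(q+g)$. Since $x_{k+1}$ is uniform in $S_{k+1}$ given that set, (2.1) and (3.3) imply

$$
\mathbb E\phi_s\big(g_{x_{k+1}}(S_k),Q(S_k)\big)\le\frac{2(1+1/s)}{k+1}.\tag{3.5}
$$

*Step 1: the energy through $j$.* We claim that, for all $s>0$ and $3\le r\le J$,

$$
\mathbb E\phi_s\big(E_j(S_r),Q(S_r)\big)\le\frac{64(1/s+\ell)}r.\tag{3.6}
$$

Let $n=\lfloor r/2\rfloor+1$ and $R=S_n$, so that $r-n\ge r/4$. For $T\supset R$ and $i\notin T$, define

$$
Q^R(T)=\sum_{\{a,b\}\subset\bar R}c_{ab}^T|y_a-y_b|^2,\qquad E_i^R(T)=Q^R(T)-Q^R(T+i).
$$

By (3.2), $E_j^R(S_r)$ is a subsum of $E_j(S_r)$. Given $(S_r,j)$, each term is kept with probability at least $n(n-1)/(r(r-1))\ge1/4$.

Put $f_k(i)=\phi_s(E_i^R(S_k),Q(R))$ for $n\le k<r$. Part 4 of Lemma 3.3 gives $E_j^R(S_k)\ge E_j^R(S_r)$. Using $Q(R)\le Q(S_r)$ and (3.4), we obtain

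$$
\mathbb Ef_k(j)\ge\tfrac14\,\mathbb E\phi_s\big(E_j(S_r),Q(S_r)\big).
$$

On the other hand,

$$
\sum_{k=n}^{r-1}E^R_{x_{k+1}}(S_k)=Q(R)-Q^R(S_r)\le Q(R),
$$

so $\sum_kf_k(x_{k+1})\le1/s$. Lemma 3.5 with $\beta=1$ gives $\sum_k\mathbb Ef_k(j)\le4(1/s+\ell)$, and (3.6) follows.

*Step 2: the first bound.* Let $J/2\le k<J$. By Lemma 3.3, $\pi_j^{S_k}\ge\pi_j^S$ on $\bar S_k$. Thus $V_j(S_k)$ dominates a subsum of $V_j(S)$ in which each term is kept with probability at least $1/2$. By (3.4) and (3.2),

$$
\tfrac12\,\mathbb E\phi_s\big(V_j(S),Q(S)\big)\le\mathbb E\phi_s\big(g_j(S_k),Q(S_k)\big)+\mathbb E\phi_s\big(E_j(S_k),Q(S_k)\big).
$$

Average over these values of $k$, of which there are at least $J/3$. By (3.5) and Lemma 3.5 with $\beta=1$, the first term on the right contributes at most $24(1+1/s+\ell)/J$. By (3.6), the second contributes at most $128(1/s+\ell)/J$. Since $g_j\le V_j$, the first bound in (3.1) follows.

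*Step 3: the sharp constant.* Put $\omega=((1+\ell)/J)^{1/5}$. We may assume $\omega\le1/10$ and $t\ge1$, since otherwise the bound is trivial. Let $d=\lceil\omega^3J\rceil\le2\omega^3J$, and consider $J-d\le k<J$.

Apply Lemma 3.4 with $R=S_k$. Since $\mathbb E\theta\le d/J$, we have $\mathbb P(\theta>\omega^2)\le2\omega$. When $\theta\le\omega^2$, the inequality $(a+b)^2\le(1+\omega)a^2+(1+1/\omega)b^2$ gives

$$
g_j(S)\le(1+2\omega)\,g_j(S_k)+9\omega\big(E_j(S)+E_j(S_k)\big).
$$

Use $Q(S_k)\le Q(S)$, and apply (3.6) with $s/(9\omega)$ in place of $s$. This yields

$$
\mathbb E\phi_s\big(g_j(S),Q(S)\big)\le(1+2\omega)\,\mathbb E\phi_s\big(g_j(S_k),Q(S_k)\big)+\Xi\omega.
$$

By (3.5) and Lemma 3.5 with $\beta=\omega$, the average over $k$ of the expectation on the right is at most

$$
\Big(1+\frac dJ\Big)(1+\omega)\Big(\frac{2(1+1/s)}{J-d}+\frac\ell{\omega d}\Big)\le\frac2{t^2}+\Xi\omega.
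$$

This proves the second bound. ∎

### 3.2. Learned Hyperparameters

Let $\mathcal S$ be a family of attractive matrices, fixed before $Z'$ is drawn. Its *covering number* $\mathcal N$ is the least size of a subfamily $\mathcal S_0$ such that every $\Sigma\in\mathcal S$ satisfies

$$
(1-J^{-2})\Sigma'\preceq c\Sigma\preceq\Sigma'\quad\text{for some }\Sigma'\in\mathcal S_0\text{ and }c>0.\tag{3.7}
$$

**Theorem 3.6.** *Let $5\le J\le N/2$, $\delta\in(0,1)$ and $\ell=\log(J\mathcal N/\delta)$. For every $Y$, with probability at least $1-\delta$ over $Z'$, all $\Sigma\in\mathcal S$ and all $t>0$ satisfy*

$$
F_t\le\rho(t):=\min\Big\{\Xi\Big(\frac1{t^2}+\frac\ell J\Big),\ \frac2{t^2}+\Xi\Big(\frac\ell J\Big)^{1/5}\Big\}.
$$

**Example 3.7.** Let $B\ge1$ and $\|L\|_2\le e^B$. Allow all $\tau,\gamma\in[e^{-B},e^B]$ and $\alpha\in(0,1]$. The matrices $\Sigma$ commute, and the logarithms of their eigenvalues are Lipschitz in $\log\tau$, $\log\gamma$ and $\alpha$, with constants $2$, $2$ and $4B$. Hence $\mathcal N\le(\Xi BJ^2)^3$.

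For $p=0$, let the weights on a fixed edge set depend on $q$ further parameters in $[0,1]$, such as kernel bandwidths or feature weights. Suppose each $\log w_{ij}$ is $B$-Lipschitz in the maximum norm. Changing all log-weights by at most $r$ changes the quadratic form of $L$ by a factor in $[e^{-r},e^r]$. The same holds for $\Sigma$, because $x^\alpha$ is operator monotone. Hence $\mathcal N\le(\Xi BJ^2)^{q+3}$. ◇

#### 3.2.1. Proof of Theorem 3.6

First fix $\Sigma$ and $t$. Let $\mathcal B$ be the event that $F_t$ exceeds the right side of (3.1). If $\mathbb P(\mathcal B)\ge e^{-\ell}$, the law of $Z'$ conditioned on $\mathcal B$ has divergence at most $\ell$ from uniform. Theorem 3.1 then bounds $\mathbb E[F_t\mid\mathcal B]$ by that same right side, a contradiction. So $\mathbb P(\mathcal B)<e^{-\ell}$.

Exclude these events for all $\Sigma'\in\mathcal S_0$ and all $t^2=J/i$ with $1\le i\le J$. Their union has probability at most $\delta$.

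Now take any $\Sigma\in\mathcal S$ and $t^2>2$, since smaller $t$ are trivial. Put $i=\lceil J/t^2\rceil+1\le J$, and let $Q'$ correspond to the matrix $\Sigma'$ in (3.7). If $j$ is uncovered for $(\Sigma,t)$, then (2.2) gives $Q(Z'+j)>\frac i{i-1}Q(Z')$. By (3.7),

$$
Q'(Z'+j)>(1-i^{-2})\frac i{i-1}\,Q'(Z')=\Big(1+\frac1i\Big)Q'(Z').
$$

Thus $j$ is also uncovered for $(\Sigma',\sqrt{J/i})$. Since $i/J\le t^{-2}+2/J$ and $\ell\ge1$, the theorem follows. ∎

**Corollary 3.8.** *Work in the setting of Theorem 3.6.*

*(a) Put any prior on $\mathcal S$ and the prior $d\nu/\nu$ on the amplitude. Let $\bar m_j$ and $\bar v_j$ be the mean and total variance of the hierarchical predictive law, whenever these are defined. With probability at least $1-\delta$, for all $t$, at most a fraction $2\rho(t)$ of the unlabeled vertices have $|y_j-\bar m_j|^2>2(1+t^2)\bar v_j$.*

*(b) Suppose $y_j=u_j^\dagger+\xi_j$, where the $u_j^\dagger$ are arbitrary and the $\xi_j$ are symmetric, mutually independent and independent of $Z'$. Choose $\Sigma\in\mathcal S$ and $t$ from the observed data by any rule. With probability at least $1-2\delta$, at most a fraction $2\rho(t)$ of the unlabeled vertices have $|u_j^\dagger-m_j|^2>t^2v_j$.*

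*(c) In the setting of (b), let $v$ be the average of $v_j$ over $j\notin Z'$, and fix $r>0$. With probability at least $1-2\delta$,*

$$
\frac{\#\{j\notin Z':|u_j^\dagger-m_j|>r\}}{N-J}\le\Xi\Big(\frac{\sqrt v}r+\frac\ell J\Big).
$$

For a one-hot ground truth, part (c) with $r=1/2$ bounds the misclassification rate by an observable quantity.

*Proof.* (a) Given $\Sigma$, the posterior mean of $\nu$ is $Q/(MJ-2)\ge\hat\nu$. So $\bar v_j$ is at least the posterior mean of $v_j+|m_j-\bar m_j|^2$. By Markov's inequality, this quantity is at most $2\bar v_j$ on a set of $\Sigma$ of posterior mass at least $1/2$.

If any $\Sigma$ in that set covers $j$, Cauchy–Schwarz gives $|y_j-\bar m_j|^2\le2(1+t^2)\bar v_j$. A vertex violating this inequality is therefore uncovered with posterior probability at least $1/2$. Average over $j$ and apply Theorem 3.6.

(b) Condition on the observed data. For any vector $a$, we have $\max\{|a+\xi_j|,|a-\xi_j|\}\ge|a|$. Hence each vertex counted in (b) is counted in $F_t$ with probability at least $1/2$, independently of the others. With conditional probability at least $1/2$, at least half of them are so counted. The failure probability in (b) is thus at most $2\mathbb P(F_t>\rho(t))\le2\delta$.

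(c) At most a fraction $t^2v/r^2$ of the unlabeled vertices have $t^2v_j>r^2$. Apply (b) with $t^2=\min\{J,r/\sqrt v\}$. ∎

### 3.3. Weakly Connected Graph

In [1] the length-scale is tuned using the unknown size $\epsilon$ of the weights between clusters. We now learn it, using the $\chi^2$ form of the discrepancy principle [23]. Fix $\gamma>0$ and $\nu_0>0$, and put

$$
\tilde C_\tau=\nu_0\max\{1,\tau^{2\alpha}\}\,C_\tau,\qquad\Sigma_\tau=\tilde C_\tau+\gamma^2I,\qquad\tau\ge0,
$$

where $C_0$ is the projector onto $\ker L$. For $\nu_0=1$ and $0<\tau\le1$ this is the model of [1]. The family $\Sigma_\tau$ is continuous and nondecreasing, and

$$
\Sigma_\tau\succeq\nu_0(1+\|L\|_2)^{-\alpha}\tau^{2\alpha}I.\tag{3.8}
$$

We may therefore define $\hat\tau=\min\{\tau\ge0:Q_\tau(Z')\le MJ\}$. We use the posterior with prior covariance $\tilde C_{\hat\tau}$ and noise variance $\gamma^2$. Its total predictive variance is $M\sigma_j^2$, which is at least $v_j$.

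**Theorem 3.9.** *(a) Let $\alpha\le1$ and $1\le J<N$. For every graph and every $Y$, a uniformly random unlabeled vertex $j$ satisfies*

$$
\mathbb P\big(|y_j-m_j|^2>t^2M\sigma_j^2\big)\le\frac2{t^2}+\frac2{J+1}.
$$

*(b) Let $\alpha>0$, fix $Z'$, and observe $U^\dagger H^T+\gamma\eta$ with $\eta$ standard Gaussian. Suppose $L=L_\epsilon$, where $\|L_\epsilon-L_0\|_2=O(\epsilon)$ for a graph Laplacian $L_0$. Assume that the rows of $U^\dagger$ lie in $\ker L_0$, that $H$ is injective on $\ker L_0$, and that $\|U^\dagger\|_F^2<\nu_0MJ$. Then, for small $\epsilon$ and all $\gamma>0$,*

$$
\mathcal I:=\mathbb E_\eta\,\mathbb E_{\rm posterior}\|U-U^\dagger\|_F^2\le\Xi'\max\{\gamma^2,\epsilon^{\min\{2,\alpha\}}\},
$$

*where $\Xi'$ is independent of $\epsilon$ and $\gamma$.*

Apart from the normalization, the hypotheses in (b) follow from those of [1]. For one-hot labels the normalization holds with $\nu_0=N$. The rate proved in [1], with $\epsilon$ known, is $\max\{\gamma^2,\epsilon^{\min\{1,\alpha\}}\}$.

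#### 3.3.1. Proof of Theorem 3.9

(a) Each $\Sigma_\tau$ is attractive, including $\Sigma_0$ by continuity. Condition on $T=Z'+j$, so that $j$ is uniform in $T$. Let

$$
\tau_*=\min\{\tau:Q_\tau(T)\le M(J+t^2)\}.
$$

Suppose $i\in T$ is uncovered when $T\setminus i$ is labeled, and let $\tau_i$ be the length-scale selected. If $\tau_i>0$, then $Q_{\tau_i}(T\setminus i)=MJ$, and so $Q_{\tau_i}(T)>M(J+t^2)$. Thus $\tau_i\le\tau_*$ in all cases.

We claim that $Q_{\tau_*}(T)-Q_{\tau_*}(T\setminus i)\ge Mt^2$. If $\tau_*>0$, the first term equals $M(J+t^2)$ and the second is at most $MJ$. If $\tau_*=0$, then $\tau_i=\tau_*$ and the claim follows from (2.1). By (3.3) there are at most $2(J+t^2)/t^2$ such vertices $i$. Dividing by $J+1$ proves (a).

(b) Let $P$ project onto the lowest $\dim\ker L_0$ eigenvectors of $L_\epsilon$. By Weyl's inequality, their eigenvalues are $O(\epsilon)$ and the others are bounded away from zero. By the Davis–Kahan theorem, $P$ is within $O(\epsilon)$ of the projector onto $\ker L_0$. Hence $\|U^\dagger(I-P)\|_F\le\Xi'\epsilon$. For small $\epsilon$ and all $\tau>0$, every $u\in\mathbb R^N$ satisfies

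$$
|u|^2\le\Xi'\big(|Hu|^2+|(I-P)u|^2\big),\qquad|(I-P)u|^2\le\Xi'\tau^{2\alpha}\langle u,\tilde C_\tau^{-1}u\rangle.
$$

Combine these inequalities with the standard identities

$$
(C^*)^{-1}=\tilde C_\tau^{-1}+\gamma^{-2}H^TH,\qquad
Q_\tau(Z')=\gamma^{-2}\|U^*H^T-Y_{Z'}\|_F^2+\operatorname{Tr}(U^*\tilde C_\tau^{-1}U^{*T}).
$$

We obtain

$$
M\operatorname{Tr}C^*+\|U^*-U^\dagger\|_F^2\le\Xi'\big[(\gamma^2+\tau^{2\alpha})(1+Q_\tau(Z'))+\gamma^2\|\eta\|_F^2+\epsilon^2\big].\tag{3.9}
$$

This extends to $\tau=0$ by continuity.

It remains to bound $\hat\tau$. The quantity $\sqrt{Q_\tau(Z')}$ is a norm of the observed data. Split the data into $U^\dagger PH^T$ and a remainder, and apply (3.8) to the remainder:

$$
\sqrt{Q_\tau(Z')}\le\nu_0^{-1/2}(1+\Xi'\epsilon/\tau^2)^{\alpha/2}\|U^\dagger\|_F+\Xi'\tau^{-\alpha}(\epsilon+\gamma\|\eta\|_F).
$$

Since $\|U^\dagger\|_F^2<\nu_0MJ$, it follows that $\hat\tau^{2\alpha}\le\Xi'(\epsilon^\alpha+\epsilon^2+\gamma^2\|\eta\|_F^2)$. Substitute this and $Q_{\hat\tau}(Z')\le MJ$ into (3.9), and take expectations. ∎

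## 4. Sharpness

### 4.1. The Two Terms In The Bound

The constant 2 cannot be lowered for any $t\ge2$. Take a perfect matching with unit weights on $N=2J$ vertices, with $M=1$ and $\gamma=0$. Give a fraction $f<4/t^2$ of the edges the labels $(1,-1)$, and the others $(1,1)$. Let $n(S)$ count the edges of the first kind contained in $S$. As $\tau\to0$,

$$
\tfrac12(1+2/\tau^2)^{-\alpha}Q(S)\to n(S).
$$

Take $\tau$ small, depending on $J$. By (2.2), whenever $t^2n(Z')<J$, every unlabeled vertex that completes an edge of the first kind is uncovered. As $J\to\infty$, we have $n(Z')/J\to f/4$ in probability, and these vertices form a fraction tending to $f/2$. Now let $f\uparrow4/t^2$.

A term of order $\log(1/\delta)/J$ is also necessary. Let the labels be nonzero on a fraction $f$ of the vertices, with $N\gg J$. The sample misses all of them with probability close to $(1-f)^J$. In that case $m_j=0$ and $v_j=0$, so $F_t\ge f$ for every $t$.

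### 4.2. The Exponent

**Theorem 4.1.** *Let $p=1/2$ and $\alpha>1$, or let $p=0$ and $\alpha>2$. For every $J\ge2$, $t>0$ and sufficiently large $N$, there are a connected graph, one-hot labels with two classes, and $\tau,\gamma>0$ such that $\mathbb EF_t\ge1-2^{1-J}$.*

*Proof.* Split $Z$ into a set $X'$ of $J$ hubs and a set $X$ of $n=N-J$ other vertices. Divide $X$ as evenly as possible between the two classes, and label the hubs arbitrarily. Let $y$ be the first row of $Y$. Call a $(J+1)$-subset of $X$ *mixed* if it contains both classes. For large $N$, the set $Z'+j$ is mixed with probability at least $1-2^{1-J}$.

Choose a positive matrix $\Pi\in\mathbb R^{X\times X'}$ with unit row sums such that any $J$ of its rows are independent, and $\det[\Pi_T,y_T]\neq0$ for every mixed $T$. A generic choice works: $\mathbf 1$ and $y_T$ are independent, so each condition excludes only the zeros of a nonzero polynomial. Join $i\in X$ to $k\in X'$ with weight $\epsilon\Pi_{ik}$. Complete the graph as follows.

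- If $p=1/2$, give each hub a self-loop that makes its degree one. Put $G=I-L$ and $\alpha_0=1$, and let $\mathcal K$ be the space of vectors vanishing on $X$. Then $(G\psi)_X=\sqrt\epsilon\,\Pi\psi_{X'}$.
- If $p=0$, join all pairs in $X$ with weight $1/n$. Put $G=(1+\epsilon)I-L$ and $\alpha_0=2$, and let $\mathcal K$ be the space of vectors constant on $X$. Then $(G\psi)_X=\Pi(\bar\psi\mathbf 1+\epsilon\psi_{X'})$, where $\bar\psi$ is the mean of $\psi$ on $X$.

In both cases, as $\epsilon\to0$, $L$ tends to the projector onto $\mathcal K^\perp$, and its quadratic form is $O(\epsilon)$ on $\mathcal K$. Let $\mathcal V$ be the span of its lowest $\dim\mathcal K$ eigenvectors. Then $\mathcal V\to\mathcal K$, the eigenvalues on $\mathcal V$ are $O(\epsilon)$, and the others tend to one.

For small $\epsilon$, $G$ maps $\mathcal V$ onto itself. The formulas for $G$ therefore give two facts:

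1. Every $u\in\mathcal V$ has $u_X$ in the range of $\Pi$.
2. For each $h\in\mathbb R^J$, some $u\in\mathcal V$ has $u_X=\Pi h$ and $|u|^2=O(\epsilon^{-\alpha_0})|h|^2$.

For the second fact, take $u=G\psi$, where $\psi\in\mathcal V$ has $\psi_{X'}=\epsilon^{-\alpha_0/2}h$ and, if $p=0$, $\bar\psi=0$.

Set $\tau^2=\epsilon$ and $\gamma^2=\epsilon^\alpha$. Then $\Sigma^{-1}=O(1)$ on $\mathcal V$, and $\Sigma=O(\epsilon^\alpha)$ on $\mathcal V^\perp$. Let $T=S+j$ be mixed. By the second fact, each row of $Y_S$ has an interpolant in $\mathcal V$ of squared norm $O(\epsilon^{-\alpha_0})$. Hence $Q(S)=O(\epsilon^{-\alpha_0})$.

Next fix a vector $a$ supported on $T$, with $\Pi_T^Ta_T=0$ and $\langle a,y\rangle=1$. By the first fact, $a\perp\mathcal V$. Cauchy–Schwarz gives

$$
Q(T)\ge\langle a,\Sigma a\rangle^{-1}\ge c\,\epsilon^{-\alpha}
$$

with $c>0$ independent of $\epsilon$. Since $\alpha>\alpha_0$, inequality (2.2) holds for all of the finitely many mixed pairs $(S,j)$ once $\epsilon$ is small. ∎

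## 5. Conclusions

For $\alpha\le1$, Bayesian SSR with a learned amplitude obeys a Chebyshev inequality across the unlabeled vertices, whatever the graph and the labels. The inequality holds with high probability for the labeled set actually drawn, and it survives the fitting of further hyperparameters. Asymptotically, arbitrary misspecification costs a factor of two in Chebyshev's bound. The rates in [1] favor $\alpha\ge1$, and for the normalized Laplacian $\alpha=1$ is the only exponent in that range with this guarantee.

The guarantee is one-sided: it limits overconfidence, but does not promise narrow intervals on an uninformative graph. The radii include the noise variance and cover most vertices rather than all, so there is no conflict with the obstructions to adaptive coverage discussed in [12]. We have not optimized the constant 304 or the exponent $1/5$. For the unnormalized Laplacian, the range $1<\alpha\le2$ remains open.

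## Appendix A. Proof of Lemmata

### A.1. Proof of Lemma 2.2

Let $B$ be positive definite with nonpositive off-diagonal entries. Write $B=b(I-P)$ with $b>\|B\|_2$. Then $P$ has nonnegative entries and $\|P\|_2<1$. The geometric series shows that $B^{-1}$ has nonnegative entries.

For $\alpha\le1$, the nonconstant Taylor coefficients of $(1-x)^\alpha$ are nonpositive. So $B^\alpha$ has nonpositive off-diagonal entries. Taking $B=I+L/\tau^2$ shows that $C=cC_\tau$ is attractive. For $\gamma>0$,

$$
(C+\gamma^2I)^{-1}=\gamma^{-2}I-\gamma^{-4}(C^{-1}+\gamma^{-2}I)^{-1},
$$

and the last inverse has nonnegative entries by the first part. ∎

### A.2. Proof of Lemma 3.3

Let $A=\Sigma^{-1}$. Put $c_{ab}=-A_{ab}$ for distinct $a,b\in Z$, put $c_{aa}=0$, and put $c_{a0}=c_{0a}=(A\mathbf 1)_a>0$. Give a path $(a_0,\dots,a_n)$ with interior vertices in $Z$ the weight

$$
\prod_{i=1}^nc_{a_{i-1}a_i}\Big/\prod_{i=1}^{n-1}A_{a_ia_i}.
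$$

Paths may repeat vertices. Define $c_{ab}^S$ as the total weight of the paths from $a$ to $b$ whose interior lies in $O=Z\setminus S$.

We have

$$
\Sigma_{SS}^{-1}=A_{SS}-A_{SO}A_{OO}^{-1}A_{OS},\qquad
\Sigma_{SS}^{-1}\mathbf 1=(A\mathbf 1)_S-A_{SO}A_{OO}^{-1}(A\mathbf 1)_O.
$$

Expand $A_{OO}^{-1}$ in a Neumann series about the diagonal of $A_{OO}$. The series converges by strict diagonal dominance. It shows that $\Sigma_{SS}^{-1}$ has off-diagonal entries $-c_{ab}^S$ and row sums $c_{a0}^S$. This proves part 1.

Apply the same description to $T=S+j$. Reading the Gaussian conditional mean and variance from row $j$ of $\Sigma_{TT}^{-1}$ gives part 2. Eliminating $j$ from $\Sigma_{TT}^{-1}$ by the two displayed formulas gives part 3.

Finally, $c_{ab}^S-c_{ab}^{S+j}$ is the total weight of the paths from $a$ to $b$ whose interior avoids $\bar S$ and visits $j$. Enlarging $S$ only removes paths from this sum and from the sum defining $c_{ab}^S$. This proves part 4. ∎

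### A.3. Proof of Lemma 3.4

Write $\kappa=\kappa_j^S$. Let $\pi_0$ be the restriction of $\pi_j^S$ to $\bar R$. It has mass $(1-\theta)\kappa$. Let $m_0$ be the $\pi_0$-weighted mean of the labels.

For $T\in\{R,S\}$, Lemma 3.3 gives $\pi_j^T\ge\pi_0$. Conditioning reduces variance, so $\kappa_j^T\le\kappa$. Thus $\pi_j^T-\pi_0$ is nonnegative and has mass at most $\theta\kappa$. Since $\sum_a\pi_j^T(a)(y_a-m_j(T))=0$, Cauchy–Schwarz gives

$$
(1-\theta)\kappa\,|m_0-m_j(T)|=\Big|\sum_a(\pi_j^T-\pi_0)(a)\,(y_a-m_j(T))\Big|\le\sqrt{\theta\kappa E_j(T)}.
$$

Hence $\sqrt\kappa\,|m_0-m_j(T)|\le2\sqrt{\theta E_j(T)}$. Also $\kappa_j^R\ge(1-\theta)\kappa$, so

$$
\sqrt\kappa\,|y_j-m_j(R)|\le(1-\theta)^{-1/2}\sqrt{g_j(R)}\le(1+\theta)\sqrt{g_j(R)}.
$$

The triangle inequality along $y_j$, $m_j(R)$, $m_0$, $m_j(S)$ completes the proof. ∎

### A.4. Proof of Lemma 3.5

Let $\bar f_k$ be the average of $f_k$ over $Z\setminus S_k$, and let $\mathbb E_0$ refer to uniform sampling without replacement. For $f\in[0,1]$, convexity gives

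$$
e^{-\beta f}\le1-(1-e^{-\beta})f\le1-\frac{\beta f}{1+\beta}.
$$

Successive conditioning therefore shows that $\mathbb E_0e^\Gamma\le1$, where

$$
\Gamma=\sum_{k=n}^{r-1}\Big(\frac\beta{1+\beta}\bar f_k-\beta f_k(x_{k+1})\Big).
$$

Under both laws the order of $S$ is uniform given $S$. The law of $(x_1,\dots,x_J)$ thus has divergence at most $\ell$ from uniform sampling. The Donsker–Varadhan inequality gives $\mathbb E\Gamma\le\ell+\log\mathbb E_0e^\Gamma\le\ell$. Finally, since $f_k\ge0$ and $J\le N/2$,

$$
\mathbb Ef_k(j)\le\frac{N-k}{N-J}\,\mathbb E\bar f_k\le\Big(2-\frac nJ\Big)\mathbb E\bar f_k.
$$

Combining the last two bounds proves the lemma. ∎
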